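# A Hopfield Network Matches Dense Correlated Random Graphs from a Weak Start in log\* n Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two weighted graphs on $n$ vertices is a maximum weighted clique problem in their association graph. We prove that a Hopfield network with fixed symmetric weights and a fixed smooth sigmoid solves this problem for random graphs with sub-Gaussian edge weights of known correlation $\rho$. With high probability it reaches the optimal clique within $\log^* n$ synchronous steps and stays there. For any constant $\rho>0$, it suffices to start from a state that is independent of the edge weights, contains five sixths of the correct units, and activates at most a small constant fraction of all $n^2$ units. If $\rho$ exceeds a certain constant below one, which we do not compute, the vertex degrees supply a sufficient start and no side information is needed.

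## 1 Introduction

Jain and Wysotzki [13] proposed a Hopfield network for the *maximum weighted clique problem* (MWCP), with weights on vertices and edges. Their motivating application is the matching of attributed graphs. Their guarantee concerns descent to a feasible solution, and their experiments report a nearly constant running time. Two questions remain: when does such a network find the optimal matching, and why should so few steps be enough? The same questions apply to related methods descending from Hopfield and Tank [12], such as graduated assignment [10] and replicator dynamics [18].

The standard test case is a pair of correlated random graphs with a hidden correspondence. For dense graphs, degree profiles [7] and spectral relaxations [9] are proved to work when the correlation tends to one. Constant correlation has been reached by purpose-built algorithms. Mao, Wu, Xu and Yu [17] count trees with $\Theta(\log n)$ edges when $\rho^2$ exceeds Otter's constant $0.338\ldots$. Ding and Li [5, 6] handle every constant $\rho>0$ by enumerating seeds and building vertex signatures of growing dimension. In both cases the exponent of the running time depends on $\rho$. Faster algorithms are known for sparse graphs [3, 16].

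Closest to a Hopfield network are the projected power method, analysed by Araya, Braun and Tyagi [1], and the refinement rules of Yu, Xu and Lin [21]. On dense graphs their guarantees need an initial permutation with polynomially many correct pairs. We know of no proof that a Hopfield network finds the matching at constant noise without such a start.

In this paper we give such a proof. The initial state may leave each vertex with a constant fraction of all vertices as candidates, so that guessing among the candidates gives only $O(1)$ correct pairs in expectation. The network still converges to the optimal clique in $\log^* n$ steps, where $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to reach a value at most $1$. It reuses the same weights in every step and has no correction terms. We do not enlarge the range of correlations solvable in polynomial time. What is new is that the elementary dynamics solves the problem, from so weak a start and in so few steps.

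Section 2 states the problem. Section 3 presents the network and the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 The Maximum Weighted Clique Problem of Two Correlated Graphs

Let $A$ and $B$ be symmetric $n\times n$ matrices with zero diagonal, and let $\pi$ be an unknown permutation with matrix $\Pi$. We assume that the pairs $\xi_{ik}=(A_{ik},B_{\pi(i)\pi(k)})$, $i<k$, are independent and identically distributed. Both coordinates have mean zero and variance one, their correlation is $\rho>0$, and

$$\|A_{ik}\|_p,\ \|B_{ik}\|_p\le M\sqrt p\qquad(p\ge2). \tag{1}$$

Here $\|\cdot\|_p$ is the $L^p$ norm and $M\ge1$ is a constant. Unless we call it fixed, the law of $\xi_{ik}$ may depend on $n$. Examples are correlated Gaussian matrices and the standardized adjacency matrices of correlated Erdős–Rényi graphs of constant density. Any two dependent edge attributes with a fixed joint law take this form after applying suitable bounded functions.

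The *association graph* has the $n^2$ vertices $(i,j)$. Two vertices $(i,j)$ and $(k,l)$ are adjacent if $i\ne k$ and $j\ne l$, and their edge has weight $A_{ik}B_{jl}$. The maximal cliques are the permutations $\tau$, with weights

$$\omega(\tau)=\sum_{i<k}A_{ik}B_{\tau(i)\tau(k)} .$$

All maximal cliques have $n$ vertices. Adding a large constant to the edge weights therefore gives an MWCP with positive weights, as in [13], whose solutions are the maximizers of $\omega$.

We use three standard inequalities.

* **(I1)** Martingale differences satisfy $\|\sum d_k\|_p^2\le(p-1)\sum\|d_k\|_p^2$ for $p\ge2$ [19].
* **(I2)** Independent centered variables obeying the bound (1) satisfy $\|\sum c_kX_k\|_p\le C\sqrt p\,(\sum c_k^2)^{1/2}$, with $C=C(M)$ [20].
* **(I3)** Let $S$ be a sum of at most $N$ independent centered variables with $\|X_k\|_p\le 4M^2p$ for all $p\ge2$. Then $\mathbb P(|S|\ge uN)\le2e^{-cu^2N}$ for $0<u\le1$, with $c=c(M)>0$ (Bernstein's inequality [20]).

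The following fact is standard. We include the proof for completeness.

**Proposition 2.1** *If $\rho\ge e^{-\sqrt{\log n}}$, then with probability $1-o(1)$ the permutation $\pi$ is the unique maximizer of $\omega$.*

**Proof:** Take $\pi=\mathrm{id}$. If $\tau$ moves $k\ge2$ vertices, it moves $N\ge k(n/2-1)$ unordered pairs $e$, and

$$\omega(\mathrm{id})-\omega(\tau)=\rho N+\sum_{e}(A_eB_e-\rho)-\sum_eA_eB_{\tau e},$$

with both sums over the moved pairs. Colour these pairs with three colours so that $e$ and $\tau e$ differ. This splits the last sum into three sums of independent centered terms. By (I3), the difference is positive except with probability $8e^{-c\rho^2N/16}$. At most $n^k$ permutations move $k$ vertices, and $\rho^2n/\log n\to\infty$, so a union bound finishes the proof. □

## 3 A Hopfield Matching Network

The network has one unit for each vertex $(i,j)$ of the association graph. Units $(i,j)$ and $(k,l)$ are connected with weight $A_{ik}B_{jl}/(\rho n)$. These weights are symmetric, and there are no self-connections. Activations $x$ and outputs $o$ are updated synchronously:

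$$x_{ij}(t+1)=\frac1{\rho n}\sum_{k,l}A_{ik}B_{jl}\,o_{kl}(t),\qquad o_{ij}(t+1)=f\big(x_{ij}(t+1)\big). \tag{2}$$

The *transfer function* $f$ is any fixed, smooth, nondecreasing function with

$$f=0\ \text{ on }(-\infty,\tfrac13],\qquad f=1\ \text{ on }[\tfrac23,\infty),\qquad |f^{(r)}|\le(L_fr^2)^r\quad(r\ge1) \tag{3}$$

for some constant $L_f$. The appendix gives an example. In matrix form $x(t+1)=A\,o(t)B/(\rho n)$, so a step costs two matrix products.

Rule (2) is the classical parallel rule. It differs from the network of [13] in having a smooth limiter, no accumulated activation, no inhibition along non-edges and no annealing.

**Theorem 3.1** *There are $c_0>0$ and $n_0$, depending only on $M$ and $f$, with the following property. Let $n\ge n_0$ and $\rho\ge e^{-\sqrt{\log n}}$. Let $o(0)\in[0,1]^{n\times n}$ be deterministic, with*

$$\frac1n\sum_io_{i\pi(i)}(0)\ge\frac56,\qquad \frac1{n^2}\sum_{i,j}o_{ij}(0)^2\le\frac{c_0\,\rho^2}{\log^2(2/\rho)} . \tag{4}$$

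*Then, with probability at least $1-2/n$, we have $o(t)=\Pi$ for all $t\ge\log^*n$.*

By conditioning, the theorem also covers random starts that satisfy (4) and are independent of the edge weights. For constant $\rho$, such a start may contain $\Theta(n^2)$ wrong units and fewer than $n$ correct ones. For example, suppose that the vertices carry independent uniform labels from a large constant alphabet, and that $\pi$ preserves nine tenths of them. It is then enough to switch on the units whose two labels agree.

The next theorem needs no side information. Let

$$a_i=n^{-1/2}\sum_kA_{ik},\qquad b_j=n^{-1/2}\sum_lB_{jl}$$

be the normalized degrees.

**Theorem 3.2** *There is $\delta>0$, depending only on $M$ and $f$, with the following property. Fix a law with $\rho\ge1-\delta^2/5$, and start the network at*

$$o_{ij}(0)=\exp\!\big(-(a_i-b_j)^2/(2\delta^2)\big). \tag{5}$$

*Then for all large $n$, with probability at least $1-2/n$, we have $o(t)=\Pi$ for all $t\ge\log^*n$.*

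**Corollary 3.3** *Fix a law with $\rho>0$. Suppose that $\pi$ is known on a given set $S$ of $\kappa=\lceil C\rho^{-2}\log(2/\rho)\rceil$ vertices, where $C=C(M,f)$ is large enough. Run the network on the remaining vertices, starting from*

$$o_{ij}(0)=f\Big(\frac1{\rho\kappa}\sum_{s\in S}A_{is}B_{j\pi(s)}\Big).$$

*With probability $1-o(1)$ it finds the rest of $\pi$ within $\log^*n$ steps.*

By Proposition 2.1, the state reached in each case corresponds, with probability $1-o(1)$, to the unique maximum weighted clique. Trying all $n^\kappa$ images of $S$ and keeping the heaviest clique gives a seedless algorithm for every constant $\rho$. This recovers the theorem of [5] with the exponent $O(\rho^{-2}\log(2/\rho))$.

The mechanism is as follows. Suppose that a fraction $q$ of all units is active, and that the state is independent of the weights. A correct unit then receives a signal near $1$, and every unit receives noise of order $\sqrt q/\rho$. The next active fraction is therefore exponentially small in $\rho/\sqrt q$, and iterating gives a tower. Amplification of this kind is known from hidden clique and hidden community problems [4, 11], and fast parallel recall is known for Hebbian memories [14].

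The difficulty is that after one step the state depends on the weights. We do not compute the resulting feedback. We show instead that it must pass through active units, so that it carries a factor $q^{1/6}$. Our other bounds deteriorate doubly exponentially in $t$, which is negligible against a tower.

## 4 Proofs

We take $\pi=\mathrm{id}$, so the target state is the identity matrix $I$. An *edge* now means an edge $e=\{i,k\}$ of the input graphs. The letter $C$ denotes constants that depend only on $M$ and $f$ and may change from line to line.

Put $\Lambda=2/\rho$ for Theorem 3.1. For Theorem 3.2 put $\Lambda=1/\delta$, where $\delta\le1/2$. In both cases $\Lambda\ge\max(2,1/\rho)$, and $\log\Lambda\le2\sqrt{\log n}$ for large $n$. Both starts have the form

$$o_{kl}(0)=\psi_{kl}(a_k-b_l),\qquad 0\le\psi_{kl}\le1,\qquad|\psi_{kl}^{(r)}|\le(\Lambda r^2)^r\quad(r\ge1),$$

where the functions $\psi_{kl}$ are deterministic. In Theorem 3.1 they are constant.

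Let $h(x)=f(4x-\frac13)$. Then $h=0$ on $(-\infty,\frac16]$ and $h=1$ on $[\frac14,\infty)$. Call a function $\varphi$ *tame* if $|\varphi|\le\Lambda^\gamma$ and $|\varphi^{(r)}|\le(\Lambda^\gamma r^2)^r$ for all $r\ge1$. Here $\gamma=\gamma(f)$ is chosen so that $f$, $h$, $\psi_{kl}$ and their first derivatives are tame.

### 4.1 The influence of finitely many edges

We use resampling differences, as in [2]. Let $\xi'$ be an independent copy of $\xi=(\xi_e)$, and let $\sigma_e$ act on random variables by exchanging $\xi_e$ and $\xi'_e$. Put $\Delta_e=1-\sigma_e$. For a set $F$ of edges, let $\sigma_F$ and $\Delta_F$ be the corresponding products. These operators commute, and $\sigma_F$ preserves every $L^p$ norm. We need three identities.

First, there is the product rule

$$\Delta_F(YY')=\sum_{G\subseteq F}(\Delta_GY)(\sigma_G\Delta_{F\setminus G}Y'). \tag{6}$$

Second, for $u\in[0,1]^F$ let $Y(u)=\prod_{e\in F}(1-u_e\Delta_e)Y$. This interpolates the values $\sigma_GY$, $G\subseteq F$, so

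$$\Delta_F\varphi(Y)=(-1)^{|F|}\int\partial_F\big[\varphi(Y(u))\big]\,du. \tag{7}$$

Each operator $1-u_e\Delta_e$ is a contraction in $L^p$. Hence $\|\partial_GY(u)\|_p\le\|\Delta_GY\|_p$.

Third, suppose that $g$ is a function of $\xi$ whose mean over $\xi_e$ vanishes for each $e\in J$, and that $H$ does not involve $\xi'_e$ for $e\in J$. Then

$$\mathbb E[gH]=\mathbb E[g\,\Delta_JH], \tag{8}$$

because $\sigma_GH$ does not involve $\xi_e$ for $e\in G\subseteq J$.

For $\beta\ge1$, call a function $Y$ of $\xi$ *$\beta$-regular* if

$$\|\Delta_FY\|_m\le(\Lambda m)^{\beta(|F|+1)}\,n^{-|F|/2}\qquad\text{for all integers }m\ge2\text{ and all }|F|\le m .$$

The case $F=\emptyset$ bounds the moments of $Y$.

**Lemma 4.1** *If $Y$, $Y'$ and all $Y_l$ are $\beta$-regular, then the following are $C\beta$-regular:*

1. *$Y\pm Y'$, $YY'$, $Y/\rho$, and averages of the $Y_l$;*
2. *$\varphi(Y)$, for tame $\varphi$;*
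3. *$n^{-1/2}\sum_lg_lY_l$, where the sum has at most $n$ terms, the edges $e_l$ are distinct, and $g_l$ is a centered function of $\xi_{e_l}$ with $\|g_l\|_p\le4M^2p$ for all $p\ge2$.*

*The $\xi_e$ need only be independent, not identically distributed.*

The third part is a fluctuation averaging estimate in the spirit of [8]. It allows $Y_l$ to depend on all the $g_k$.

**Proof:** Fix $m$ and a set $F$ with $s=|F|\le m$. Put $R=(4\Lambda m^2)^\beta\le(\Lambda m)^{3\beta}$. Each given variable satisfies $\|\Delta_GY\|_r\le R^{|G|+1}n^{-|G|/2}$ whenever $r,|G|\le4m^2$. It suffices to bound the $L^m$ norm of $\Delta_F$ of each new variable by $\big((\Lambda m)^CR^2\big)^{s+1}n^{-s/2}$.

(1) Only the product needs an argument. By (6) and Hölder's inequality, the bound is $2^sR^{s+2}n^{-s/2}$.

(2) For $s=0$ use $|\varphi|\le\Lambda^\gamma$. For $s\ge1$ expand the derivative in (7) by the chain rule. There are at most $s^s$ terms, one for each partition of $F$. A partition into $G_1,\dots,G_r$ contributes $\varphi^{(r)}(Y(u))\prod_a\partial_{G_a}Y(u)$. Hölder's inequality gives the total bound $s^s(\Lambda^\gamma s^2)^sR^{2s}n^{-s/2}$.

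(3) At most $s$ indices have $e_l\in F$. For each of them,

$$\big\|n^{-1/2}\Delta_F(g_lY_l)\big\|_m\le2n^{-1/2}\|g_l\|_{2m}\|\Delta_{F\setminus e_l}Y_l\|_{2m}\le CmR^sn^{-s/2}.$$

For the other indices, $\Delta_F(g_lY_l)=g_lW_l$ with $W_l=\Delta_FY_l$. Let $p\in\{m,m+1\}$ be even. Expand $\mathbb E(\sum g_lW_l)^p$ into terms indexed by tuples $(l_1,\dots,l_p)$.

Fix a tuple. Let $J$ be the set of edges $e_l$ whose index occurs exactly once in it, and put $r=|J|$. By (8), the term equals

$$\mathbb E\Big[\prod_ag_{l_a}\cdot\Delta_J\prod_aW_{l_a}\Big].$$

The product rule distributes $J$ among the $p$ factors in $p^r$ ways. By Hölder's inequality with $2p$ factors, the term is at most

$$p^r\,(Cp)^p\,R^{p(s+1)+r}\,n^{-(ps+r)/2}$$

in absolute value.

The tuples have at most $p^p$ patterns of coincidences. A pattern with $r$ singletons has at most $(p+r)/2$ classes, so at most $n^{(p+r)/2}$ tuples have that pattern. Summing gives

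$$\Big\|n^{-1/2}\sum g_lW_l\Big\|_p\le Cp^3R^{s+2}n^{-s/2}. \qquad □$$

The degrees $a_k$ and $b_l$ are sums as in part 3, and (2) consists of two nested sums of this kind. By induction, **$x_{kl}(s)$ and $o_{kl}(s)$ are $C^t$-regular for all $s\le t$ and $t\ge1$** (with $s\ge1$ in the case of $x$).

In the next two subsections $t\ge1$, and $K$ denotes any quantity of the form $(\Lambda p)^{C^t}$.

### 4.2 Concentration of the activity

Define

$$\hat\mu_t=\frac1n\sum_kf(x_{kk}(t)),\qquad\hat q_t=\frac1{n^2}\sum_{k,l}h(x_{kl}(t)),$$

and let $\mu_t$ and $q_t$ be their expectations.

**Lemma 4.2** *For every integer $p\ge2$, both $\|\hat\mu_t-\mu_t\|_p$ and $\|\hat q_t-q_t\|_p$ are at most $Kn^{-1/2}$.*

**Proof:** Put $\Gamma=A/\sqrt n$ and $\Gamma'=B/\sqrt n$, so that $x(s+1)=\rho^{-1}\Gamma o(s)\Gamma'$. Treat $\Gamma_{uv}$ and $\Gamma_{vu}$ as separate variables for the moment. The entry $\Gamma_{uv}$ enters each matrix product and also the degree $a_u$.

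By the chain rule, $\partial x_{ij}(t)/\partial\Gamma_{uv}$ is a sum of $t+1$ expressions. For each $0\le s<t$ there is the expression

$$\rho^{s-t}\sum\ \prod_{r=s+2}^{t}\Gamma_{k_rk_{r-1}}\prod_{r=s+1}^{t}\Gamma'_{l_rl_{r-1}}\prod_{r=s+1}^{t-1}f'\big(x_{k_rl_r}(r)\big)\cdot o_{vl_s}(s),$$

in which $k_{s+1}=u$. The remaining expression is

$$\rho^{-t}\sum\ \prod_{r=1}^{t}\Gamma_{k_rk_{r-1}}\Gamma'_{l_rl_{r-1}}\prod_{r=1}^{t-1}f'\big(x_{k_rl_r}(r)\big)\cdot\psi'_{ul_0}(a_u-b_{l_0}),$$

in which $k_0=u$. In all of them $k_t=i$ and $l_t=j$, and the other indices are summed.

Each summand thus consists of a $\Gamma$-walk from $u$ to $i$, a $\Gamma'$-walk starting at $j$, and a $C^t$-regular factor. Each walk has at most $t$ edges.

For $\hat\mu_t$, put $j=i$, multiply by $f'(x_{ii}(t))$ and sum over $i$. The two walks join into one walk from $u$, all of whose later vertices are summed. Perform these sums one at a time, beginning at the far end. With the earlier vertices held fixed, each sum has the form of Lemma 4.1(3). Hence $n\,\partial\hat\mu_t/\partial\Gamma_{uv}$ is $C^t$-regular.

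For $\hat q_t$, multiply by $h'(x_{ij}(t))$ and fix $j$. Sum first over the $\Gamma'$-walk and then over the $\Gamma$-walk, including its end $i$, again from the far ends. Finally average over $j$. This shows that $n\,\partial\hat q_t/\partial\Gamma_{uv}$ is $C^t$-regular. Derivatives with respect to $\Gamma'$ are treated in the same way.

Let $\Phi$ be $\hat\mu_t$ or $\hat q_t$. We have shown that its derivatives with respect to $A_e$ and $B_e$ have $L^{2p}$ norm at most $Kn^{-3/2}$. This remains true when $\xi_e$ is replaced by $z\xi_e+(1-z)\xi'_e$ with $0\le z\le1$, because the argument used only independence, centering and (1). Integrating over $z$ gives $\|\Delta_e\Phi\|_p\le Kn^{-3/2}$.

Now reveal the edges one at a time. The martingale differences of $\Phi$ are conditional expectations of the $\Delta_e\Phi$. There are fewer than $n^2$ of them, so (I1) proves the lemma. □

### 4.3 One step of the network

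**Lemma 4.3** *For every even $p\ge8$ and all $i,j$,*

$$\|x_{ij}(t+1)-I_{ij}\,\mu_t\|_p\le K\big(q_t^{1/6}+n^{-1/12}\big).$$

**Proof:** Write $o_{kl}=o_{kl}(t)$. Let $\mathcal I$ be the set of $(k,l)$ with $k\ne i$ and $l\ne j$ for which the edges $e=\{i,k\}$ and $e'=\{j,l\}$ are distinct. Put

$$Z=\frac1{\rho n}\sum_{(k,l)\in\mathcal I}A_eB_{e'}\,o_{kl}.$$

By Lemma 4.1, $Z$ is $C^t$-regular.

*The signal.* If $i\ne j$, then $x_{ij}(t+1)-Z=A_{ij}B_{ij}o_{ji}/(\rho n)$, which has norm at most $K/n$. If $i=j$, then

$$x_{ii}(t+1)-Z=\hat\mu_t-\frac{o_{ii}}n+\frac1{\rho n}\sum_{k\ne i}(A_{ik}B_{ik}-\rho)\,o_{kk}.$$

By Lemmas 4.1(3) and 4.2, this is within $Kn^{-1/2}$ of $\mu_t$ in $L^p$. It remains to bound $Z$.

*The noise.* We use a recursive moment estimate, a device from random matrix theory [15]. By (8),

$$\mathbb EZ^p=\frac1{\rho n}\sum_{(k,l)\in\mathcal I}\mathbb E\big[A_eB_{e'}\,\Delta_e\Delta_{e'}(o_{kl}Z^{p-1})\big]. \tag{9}$$

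For $(k,l)\in\mathcal I$ and a variable $Y$, put

$$D_{kl}Y=|\Delta_eY|+|\Delta_{e'}Y|+|\Delta_e\Delta_{e'}Y|.$$

Then $|\sigma_GY-Y|\le D_{kl}Y$ for all $G\subseteq\{e,e'\}$. Let $Z_*=|Z|+\max_{\mathcal I}D_{kl}Z$. Since $p\ge8$,

$$\|Z_*\|_p\le\|Z\|_p+n^{2/p}Kn^{-1/2}\le\|Z\|_p+Kn^{-1/4}. \tag{10}$$

Let $\chi_{kl}$ be the indicator that $\sigma_Go_{kl}\ne0$ for some $G\subseteq\{e,e'\}$. On this event some $\sigma_Gx_{kl}(t)$ exceeds $\frac13$. So either $x_{kl}(t)\ge\frac14$ or $D_{kl}x_{kl}(t)\ge\frac1{12}$, and therefore

$$\chi_{kl}\le h(x_{kl}(t))+12\,D_{kl}x_{kl}(t).$$

By regularity and Lemma 4.2, the average $\bar\chi=n^{-2}\sum_{\mathcal I}\chi_{kl}$ satisfies

$$\|\bar\chi\|_p\le q_t+Kn^{-1/2}. \tag{11}$$

Let $\tilde o$ and $\tilde Z$ be the interpolations of $o_{kl}$ and $Z$ in the edges $e,e'$, as in (7). Then $\Delta_e\Delta_{e'}(o_{kl}Z^{p-1})$ is the integral over the unit square of

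$$\begin{aligned}\partial_{12}(\tilde o\tilde Z^{p-1})={}&(\partial_{12}\tilde o)\,\tilde Z^{p-1}+(p-1)\big(\partial_1\tilde o\,\partial_2\tilde Z+\partial_2\tilde o\,\partial_1\tilde Z+\tilde o\,\partial_{12}\tilde Z\big)\tilde Z^{p-2}\\&+(p-1)(p-2)\,\tilde o\,\partial_1\tilde Z\,\partial_2\tilde Z\,\tilde Z^{p-3}.\end{aligned}$$

This expression vanishes if $\chi_{kl}=0$, and $|\tilde Z|\le Z_*$. The coefficient of each power of $\tilde Z$ contains two differences, so its $L^{4p}$ norm is at most $K/n$. Hence there are variables $U_{kl}\ge0$ with $\|U_{kl}\|_{2p}\le K$ such that

$$\frac1{\rho n}\big|A_eB_{e'}\Delta_e\Delta_{e'}(o_{kl}Z^{p-1})\big|\le\frac{\chi_{kl}U_{kl}}{n^2}\sum_{r=1}^3Z_*^{\,p-r}.$$

Put $V=n^{-2}\sum_{\mathcal I}\chi_{kl}U_{kl}$. By the Cauchy–Schwarz inequality, $V\le\bar\chi^{1/2}\big(n^{-2}\sum U_{kl}^2\big)^{1/2}$. With (11) this gives

$$v:=\|V\|_p\le K\big(q_t+n^{-1/2}\big)^{1/2}.$$

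Let $y$ be the right side of (10). Equation (9) and Hölder's inequality yield

$$\|Z\|_p^p\le v\,\big(y^{p-1}+y^{p-2}+y^{p-3}\big).$$

If $\|Z\|_p\le pKn^{-1/4}$, with the $K$ of (10), we are done. Otherwise $y^p\le(1+1/p)^p\|Z\|_p^p\le3\|Z\|_p^p$. Then $y^r\le9v$ for some $r\in\{1,2,3\}$, and so

$$\|Z\|_p\le\max\big(9v,(9v)^{1/3}\big)\le K\big(q_t^{1/6}+n^{-1/12}\big). \qquad □$$

### 4.4 Iteration

Define the *error* at time $t\ge1$ by

$$\varepsilon_t=\max\Big\{\max_{i\ne j}\mathbb P\big(x_{ij}(t)>\tfrac16\big),\ \max_i\mathbb P\big(x_{ii}(t)<\tfrac23\big)\Big\}.$$

**Proposition 4.4** *There is $C_*=C_*(M,f)\ge1$ with the following property. If $n$ is large and $\varepsilon_1\le\Lambda^{-C_*}$, then with probability at least $1-2/n$ we have $o(t)=I$ for all $t\ge\log^*n$.*

**Proof:** We have $q_t\le\varepsilon_t+1/n$ and $\mu_t\ge1-\varepsilon_t$. Suppose that $\varepsilon_t\le\frac16$. An error at time $t+1$ then requires $|x_{ij}(t+1)-I_{ij}\mu_t|>\frac16$. By Lemma 4.3 and Markov's inequality, there is a constant $C_1\ge2$ such that

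$$\varepsilon_{t+1}\le\Big[(\Lambda p)^{C_1^t}\big(\varepsilon_t^{1/6}+n^{-1/12}\big)\Big]^p\qquad\text{for all even }p\ge8. \tag{12}$$

Put $y_1=C_2\log\Lambda$ and $y_{t+1}=2^{y_t}$. Choose the constant $C_2\ge1$ so large that $(e/2)^{y_1}\ge48C_1^2$ whenever $\Lambda\ge2$. Then $y_t\ge ty_1$, and hence

$$e^{y_t}-2\ge24\,C_1^{t+1}y_{t+1}. \tag{13}$$

Set $C_*=24C_1C_2$ and $T=\log^*n$. We claim that

$$\varepsilon_t\le\max\big\{\exp(-24C_1^ty_t),\ n^{-3}\big\}\qquad(1\le t\le T+1). \tag{14}$$

For $t=1$ this is the hypothesis. Assume (14) for some $t\le T$, and let $p$ be the largest even integer not exceeding $\min(e^{y_t},\,3\log n+2)$. Then $p\ge8$ and $\Lambda p\le e^{2y_t}$. Also

$$C_1^t\log(\Lambda p)\le3C_1^{\log^*n}\sqrt{\log n}=o(\log n).$$

The bracket in (12) is therefore at most

$$\exp(-2C_1^ty_t)+2n^{-1/12+o(1)}\le1/e .$$

Thus $\varepsilon_{t+1}\le e^{-p}$. Since $p\ge\min(e^{y_t}-2,\,3\log n)$, inequality (13) proves (14) for $t+1$.

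The number $y_T$ is at least a tower of $T$ twos, so $y_T\ge n$. Hence $\varepsilon_T,\varepsilon_{T+1}\le n^{-3}$. By a union bound over all units, $o(T)=o(T+1)=I$ with probability at least $1-2/n$. On this event $I$ is a fixed point of (2). □

### 4.5 The first step

It remains to verify the hypothesis of Proposition 4.4 for the two starts. The next lemma is a form of the Hanson–Wright inequality, proved by the usual decoupling [20].

**Lemma 4.5** *For every deterministic $w\in[0,1]^{n\times n}$, with Frobenius norm $|w|$, and every $p\ge2$,*

$$\Big\|\frac{(AwB)_{ij}}{\rho n}-I_{ij}\frac{\operatorname{tr}w}n\Big\|_p\le\frac{Cp\,|w|}{\rho n}+\frac{Cp^2}{\rho\sqrt n}.$$

**Proof:** Split the sum as in Lemma 4.3. By (I1), the terms outside $\mathcal I$ add up to $I_{ij}\operatorname{tr}w/n$, up to an error of norm $Cp^2/(\rho\sqrt n)$.

Colour each edge red or blue, independently and uniformly. The sum $\sum_{\mathcal I}A_eB_{e'}w_{kl}$ is four times the average, over colourings, of its restriction to red $e$ and blue $e'$. For a fixed colouring, the restriction is $\sum_kA_{ik}V_k$, where the $V_k$ depend only on blue edges. Applying (I2) conditionally, then Minkowski's inequality, then (I2) again, we get

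$$\Big\|\sum_kA_{ik}V_k\Big\|_p\le C\sqrt p\,\Big(\sum_k\|V_k\|_p^2\Big)^{1/2}\le Cp\,|w|. \qquad □$$

**Proof of Theorem 3.1:** Let $p$ be the least even integer that is at least $C_*\log\Lambda$. Then $p\le(C_*+3)\log\Lambda$. By (4), the bound of Lemma 4.5 for $w=o(0)$ is at most $C(C_*+3)\sqrt{c_0}+o(1)$, uniformly over the permitted $\rho$. This is below $1/(6e)$ if $c_0$ is small and $n$ is large.

Since $\operatorname{tr}o(0)/n\ge\frac56$, Markov's inequality gives $\varepsilon_1\le e^{-p}\le\Lambda^{-C_*}$. Now apply Proposition 4.4. □

**Proof of Theorem 3.2:** Fix an even $p\ge2C_*+2$. Below, $C_p$ depends only on $p$ and $M$, and limits are taken as $n\to\infty$ with $\delta$ fixed. Put

$$\mu=\big(1+2(1-\rho)/\delta^2\big)^{-1/2}.$$

The hypothesis on $\rho$ gives $\mu\ge\frac56$. We show that

$$\limsup_n\|x_{ij}(1)-I_{ij}\mu\|_p\le C_p\sqrt\delta . \tag{15}$$

By symmetry there are only two cases, $i=j$ and $i\ne j$. So (15) implies $\limsup\varepsilon_1\le(6C_p\sqrt\delta)^p$. This is less than $\delta^{C_*}=\Lambda^{-C_*}$ for small $\delta$, and Proposition 4.4 then proves the theorem.

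Let $\theta$ be an auxiliary $N(0,\delta^{-2})$ variable, and write $\iota=\sqrt{-1}$. The start (5) equals $\mathbb E_\theta e^{\iota\theta(a_k-b_l)}$. Hence

$$x_{ij}(1)=\rho^{-1}\mathbb E_\theta[u_\theta v_\theta],\qquad u_\theta=\sum_k\Gamma_{ik}e^{\iota\theta a_k},\qquad v_\theta=\sum_l\Gamma'_{jl}e^{-\iota\theta b_l}.$$

For $k\notin\{i,j\}$, let $\hat a_k$ and $\hat b_k$ be the normalized degrees computed without the edges that meet $\{i,j\}$. Define $\hat u_\theta$ and $\hat v_\theta$ with these degrees, summing only over indices outside $\{i,j\}$. Conditioning on the edges that avoid $\{i,j\}$ and applying (I2) gives $\|\hat u_\theta\|_{2p},\|\hat v_\theta\|_{2p}\le C_p$.

Two different pairs $(\hat a_k,\hat b_k)$ share only one edge. By the central limit theorem, any fixed number of these pairs converge jointly to independent standard Gaussian pairs of correlation $\rho$. Consequently, empirical averages of bounded continuous functions of one or two such pairs converge to their Gaussian expectations, in $L^2$ and hence in every $L^r$.

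The difference $a_k-\hat a_k$ equals $\Gamma_{ik}$ if $i=j$, and $\Gamma_{ik}+\Gamma_{jk}$ otherwise. Expand the exponential to first order in this difference. Conditionally on the edges that avoid $\{i,j\}$, the sums

$$\sum_k(\Gamma_{ik}^2-1/n)\,e^{\iota\theta\hat a_k}\qquad\text{and, for }i\ne j,\qquad\sum_k\Gamma_{ik}\Gamma_{jk}\,e^{\iota\theta\hat a_k}$$

have independent centered terms. By (I1), their $L^{2p}$ norms are at most $C_pn^{-1/2}$. The Taylor remainders and the omitted term $k=j$ contribute at most $C_p(1+\theta^2)n^{-1/2}$. Therefore

$$\Big\|u_\theta-\hat u_\theta-\frac{\iota\theta}n\sum_ke^{\iota\theta\hat a_k}\Big\|_{2p}\le C_p(1+\theta^2)\,n^{-1/2}.$$

It follows that $\limsup\|u_\theta-\hat u_\theta\|_{2p}\le|\theta|e^{-\theta^2/2}$, and these norms are bounded by $C_p(1+\theta^2)$ for all $n$. The same holds for $v_\theta$. The density of $\theta$ is at most $\delta$, and $\rho\ge\frac12$. By Minkowski's inequality and dominated convergence,

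$$\limsup_n\big\|x_{ij}(1)-\rho^{-1}\mathbb E_\theta[\hat u_\theta\hat v_\theta]\big\|_p\le C_p\,\mathbb E_\theta\big[|\theta|e^{-\theta^2/2}\big]\le C_p\delta. \tag{16}$$

Finally, $\rho^{-1}\mathbb E_\theta[\hat u_\theta\hat v_\theta]=(AwB)_{ij}/(\rho n)$. Here $w_{kl}=\exp(-(\hat a_k-\hat b_l)^2/(2\delta^2))$ for $k,l\notin\{i,j\}$, and $w_{kl}=0$ otherwise. The matrix $w$ is independent of the edges that meet $\{i,j\}$, so Lemma 4.5 applies conditionally. The Gaussian limits above give

$$\operatorname{tr}w/n\to\mu,\qquad|w|^2/n^2\to(1+4/\delta^2)^{-1/2}\le\delta .$$

Together with (16), this proves (15). □

**Proof of Corollary 3.3:** The start is independent of the edges among the remaining vertices. By (I3), each of its entries differs from the corresponding entry of $\Pi$ with probability at most $2e^{-c\rho^2\kappa/9}$. For large $C$, this is less than both $\frac1{12}$ and half the right side of the second inequality in (4).

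The two averages in (4) are functions of independent vertex data, and the data of one vertex change them by $O(1/n)$. Their variances are therefore $O(1/n)$. So (4) holds with probability $1-o(1)$, and Theorem 3.1 applies conditionally. □

## 5 Conclusion

On dense correlated random graphs, a Hopfield network on the association graph finds the maximum weighted clique in $\log^*n$ parallel steps. At any constant correlation it needs only a constant amount of independent information per vertex, or a constant number of seeds. At sufficiently high constant correlation it needs only the degrees.

The constants $c_0$ and $\delta$ given by the proof are very small, and we have not tried to optimize them. The proof uses the smoothness of $f$ and the moment bound (1). Hard thresholds, sparse graphs and the accumulating rule of [13] are not covered.

## Appendix: Parameter Setting

A transfer function satisfying (3) is

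$$f(x)=\frac{\int_{-\infty}^xg}{\int_{-\infty}^\infty g},\qquad g(y)=\begin{cases}\exp\!\Big(-\dfrac1{y-1/3}-\dfrac1{2/3-y}\Big)&\text{if }\frac13<y<\frac23,\\[2mm]0&\text{otherwise.}\end{cases}$$

Indeed, Cauchy's estimate on the circle of radius $y/2$ around $y>0$ bounds the $r$-th derivative of $e^{-1/y}$ by $r!\,(2/y)^re^{-2/(3y)}\le(3r^2)^r$. The product rule then gives (3).

The constants are chosen in the following order. First $M$ and $f$ determine $\gamma$, $C_1$, $C_2$ and $C_*$, none of which depends on $\rho$, $\delta$ or $n$. These then determine $c_0$ and $\delta$.
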